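# Distribution-free inference for the signal in matrix completion

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformalized matrix completion covers the missing entries of an arbitrary matrix, but its intervals include the noise and do not shrink. Model-based intervals for the signal do shrink, but their validity needs a low-rank model. We determine how far the first guarantee can be moved toward the second. A $d\times d$ matrix is sampled uniformly at a known rate $p$, its signal is defined as the part of its singular value decomposition above a threshold $\lambda$, and average coverage of the signal is required for every real matrix.

Consider matrices of fixed rank plus noise, with bounded entries and noise of spectral norm $O(\sqrt d)$, and let $pd\ge\log d$. For polynomially small $p$ and $C\sqrt d\le\lambda\le c\sqrt{d/p}$, we find the optimal interval length up to constants. It changes form at each of $p=d^{-1/2},d^{-1/3},\dots$. At $\lambda=C\sqrt d$, with $C$ a large constant, it tends to zero if and only if $p=d^{-o(1)}$.

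We also construct intervals that are valid for every matrix and have asymptotically optimal length, including the constant, under an incoherent, well-conditioned Gaussian model. This length guarantee needs polylogarithmically many observations per row, $\sqrt{d/p}\,\log^3d\le\lambda\le d$, and signal singular values at least $4\lambda$.

## 1 Introduction

Matrix completion is often used to separate a low-rank signal from noise. Suppose that a $d\times d$ matrix is an incoherent matrix of fixed rank plus standard Gaussian noise, and that each entry is observed with probability $p$. Chen et al. (2019) give confidence intervals of length about $(pd)^{-1/2}$ for the entries of the signal. Their coverage relies on the model.

Gui, Barber and Ma (2023) remove the model. Their method, conformalized matrix completion (`cmc`), covers a $1-\alpha$ fraction of the missing entries of any deterministic matrix, in expectation. Its target is the noisy entry, so in the Gaussian model its intervals have constant length. They choose this target on the ground that a signal is not defined without a model.

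One definition needs no model: the signal is the matrix an analyst would obtain by thresholding the singular values of the complete data. This target depends on every missing entry, and a missing entry can be arbitrarily large. The same difficulty rules out distribution-free inference for a mean (Bahadur and Savage, 1956). We therefore ask:

> *How short can intervals for the signal be, if they must be valid for every matrix?*

### 1.1 Distribution-free and model-based inference

Other conformal methods treat arbitrary or complex missingness (Shao and Zhang, 2023; Lunde et al., 2026) and groups of entries (Liang et al., 2024). A recent preprint (arXiv:2612.17009) projects joint regions for missing entries through a downstream functional. These methods are all built on prediction sets for noisy entries. Model-based inference has been extended to linear forms, heterogeneous noise and generalized factor models (Xia and Yuan, 2021; Farias et al., 2022; Huang and Gu, 2026), and it retains the low-rank assumption.

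The closest lower bound is due to Carpentier et al. (2018). They hide weak factors in noise of unknown variance to show that confidence balls for a mean matrix cannot adapt to its rank. Section 5 compares their result with ours. Our model-free target is in the spirit of projection parameters in regression (Rinaldo et al., 2019).

### 1.2 Main contributions

All results concern square matrices and uniform sampling at a known rate.

1. We prove lower bounds for every valid method. For $C\sqrt d\le\lambda\le c\sqrt{d/p}$, the length is at least of order $\min\{1,1/(p\lambda)\}$ with constant probability, even when the Gaussian low-rank model is exactly correct. Stronger bounds hold for dependent noise when $p\gg d^{-1/2}$ (Theorem 3.1).
2. We construct intervals with finite-sample validity for every matrix and every base estimator (Theorem 4.3). With a suitable base estimator, they match the lower bounds up to constants over a class of bounded low-rank-plus-noise matrices (Theorem 4.4).
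3. For $\lambda$ a polylogarithmic factor above $\sqrt{d/p}$, and under the Gaussian model conditions of Theorem 4.5, valid intervals attain $\sqrt{1-p}$ times the length of Chen et al. (2019). This constant cannot be improved, already in rank one (Theorem 3.2).

## 2 Problem setup

Let $M\in\mathbb R^{d\times d}$ be deterministic. Each location enters the observed set $\mathcal S$ independently with known probability $p\in(0,1)$. Write $M=\sum_l\sigma_lu_lv_l^\top$ for its singular value decomposition. The **signal at threshold** $\lambda>0$ is
$$\Theta_\lambda(M)=\sum_{l:\,\sigma_l>\lambda}\sigma_lu_lv_l^\top .$$
It minimizes $\|M-\Theta\|_F^2+\lambda^2\operatorname{rank}(\Theta)$. For unit noise, the usual threshold for denoising a complete matrix has order $\sqrt d$ (Gavish and Donoho, 2014).

This target agrees with the usual signal when a model holds. If $M=M^*+E$ with $\operatorname{rank}M^*=r$ and $\|E\|\le\lambda<\sigma_r(M^*)/2$, then $\|\Theta_\lambda(M)-M^*\|_F\le2\sqrt{2r}\,\|E\|$. For Gaussian noise and fixed $r$, this is an error of order $d^{-1/2}$ per entry.

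A method maps the observed data, and possibly independent randomness, to closed intervals $\widehat C(i,j)$. It is **valid** if
$$\mathbb E\Big[\frac1{d^2}\sum_{i,j}\mathbf 1\{\Theta_\lambda(M)_{ij}\in\widehat C(i,j)\}\Big]\ge1-\alpha\qquad\text{for every }M\in\mathbb R^{d\times d}.\tag{1}$$
This is the average coverage criterion of Gui et al. (2023), taken over all locations because the signal is unknown at observed locations too. We write $\mathtt{AvgLength}$ for the mean length of the $d^2$ intervals.

Two other natural targets do not work. An unrestricted mean matrix is not identified, since $(M^*,E)$ and $(M^*+E,0)$ give the same data (compare Barber, 2020). Truncation at a fixed rank fails as well.

**Proposition 2.1.** *Suppose a method satisfies (1) with a best rank-$r$ approximation of $M$ in place of $\Theta_\lambda(M)$. Then, for every $M$, the expected fraction of its intervals that contain $0$ is at least $1-\alpha-rp-2r/d$.*

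**Notation.** The spectral, Frobenius and entrywise maximum norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$. The entrywise product is $\circ$, and $U_i$ is row $i$ of $U$. The standard normal distribution function is $\Phi$, and $z_\beta=\Phi^{-1}(\beta)$. Throughout,
$$t=\lambda^2/d .$$

## 3 Lower bounds on interval length

### 3.1 Intuition: hidden factors

View the observed entries as weighted edges of a bipartite graph. Heuristically, $k$ factors with singular values of order $\lambda$ move the total weight of the $2j$-cycles by $k(tp)^j$ standard deviations. The shortest cycles have four edges, so about $(tp)^{-2}$ factors can go unnoticed.

More can be hidden if the noise has some spectral structure of its own. When $kt^m\lesssim d$, a change in that structure can cancel the effect of the factors on all cycles of length at most $2m$. A valid method must allow for these factors, and they move a typical entry of the signal by $\lambda\sqrt k/d$.

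### 3.2 Theoretical limits

**Theorem 3.1.** *There is an absolute constant $K\ge1$ with the following property. Fix $\alpha\in(0,1/2)$ and integers $r\ge0$, $m\ge1$. There are positive constants $c_0(\alpha)$, $c_m(\alpha)$ and an integer $k_0(\alpha,r)$ such that, if $\lambda\ge4K\sqrt d$ and an integer $k$ satisfies*
$$k_0\le k\le c_m\min\big\{d/t^m,\ (tp)^{-(m+1)}\big\},\tag{2}$$
*then there is a random matrix $E$ with $\mathcal N(0,1)$ marginals for which the following holds. For every $M^*$ of rank at most $r$, every valid method run on $M^*+E$ satisfies*
$$\mathbb P\Big(\|E\|\le K\sqrt d\ \text{ and }\ \mathtt{AvgLength}\ge c_0\lambda\sqrt k/d\Big)\ge c_0 .$$
*For $m=1$ the entries of $E$ are i.i.d. The same statements hold with uniform $\pm1$ marginals.*

We fix this $K$ from now on. Take $m=1$ and the largest $k$ allowed by (2). If $pd\ge1$ and $4K\sqrt d\le\lambda\le c\sqrt{d/p}$ for a small $c=c(\alpha,r)$, then with constant probability
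$$\mathtt{AvgLength}\gtrsim\min\{1,\ 1/(p\lambda)\}\tag{3}$$
under i.i.d. Gaussian noise. When $\lambda\le1/p$, intervals for the signal are therefore no shorter, in order, than the prediction intervals of `cmc`. When $pd\to\infty$ and $\lambda\ll\sqrt{d/p}$, they are much longer than model-based intervals.

For larger thresholds we use the following benchmark. If $M^*=U^*\Sigma^*V^{*\top}$ is a compact singular value decomposition, let
$$\ell^*(M^*)=2z_{1-\alpha/2}\sqrt{\frac{1-p}p}\cdot\frac1{d^2}\sum_{i,j}\sqrt{\|U_i^*\|^2+\|V_j^*\|^2}.$$
This is the asymptotic average length of Chen et al. (2019) for unit noise, multiplied by $\sqrt{1-p}$. The factor is a finite-population correction, since our target is known when all entries are observed.

**Theorem 3.2.** *Let $d\to\infty$ with $pd\to\infty$, $p\le1/2$ and $\lambda\ge3\sqrt d$. Fix $\alpha,\epsilon\in(0,1)$ and a sequence of valid methods. There are rank-one matrices $M^*$, with $\sigma_1(M^*)\ge4\lambda$ and all $\|U_i^*\|^2,\|V_j^*\|^2$ equal to $(1+o(1))/d$, such that under i.i.d. $\mathcal N(0,1)$ noise*
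$$\liminf\ \mathbb P\big(\mathtt{AvgLength}>(1-\epsilon)\,\ell^*(M^*)\big)>0 .$$

## 4 Distribution-free intervals for the signal

We give two constructions. Both begin with the sample split of `cmc`, and neither uses the noise level.

> **Common steps.** Input: $\lambda$, a splitting proportion $q\in(0,1)$ and a tolerance $\eta\in(0,1)$.
>
> 1. Put each observed location in $\mathcal S_{\rm tr}$ independently with probability $q$, and otherwise in $\mathcal S_{\rm cal}$.
> 2. Compute any estimate $\widehat M$ from the training data, and let $\hat r$ be its rank.
> 3. Let $e_*$ be the calibration location with the largest $|M_e-\widehat M_e|$, breaking ties in a fixed order. Set $\mathcal S_0=\mathcal S_{\rm tr}\cup\{e_*\}$ and $\mathcal S_1=\mathcal S_{\rm cal}\setminus\{e_*\}$. Omit $e_*$ if $\mathcal S_{\rm cal}$ is empty.
> 4. With $\max\varnothing=0$, set
> $$B=\max_{e\in\mathcal S}|M_e-\widehat M_e|,\qquad\pi=\frac{(1-q)p}{1-qp},\qquad s=\frac{\log(1/\eta)}\pi .$$
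> 5. If $2s/d>\eta$, return $\mathbb R$ at every location.

The first construction bounds a Schatten norm of the residual. Estimating such norms by weighted closed walks follows Li et al. (2014), Kong and Valiant (2017) and Khetan and Oh (2017).

> **Algorithm 1: moment intervals of order $m$.** Run the common steps with $\eta=\alpha/4$.
>
> 1. Define $\pi'$ by $(1-\pi')^{2m}=1-\pi$. Independently for each $e\in\mathcal S_1$, draw a $\mathrm{Bern}(\pi')^{\otimes2m}$ vector conditioned to be nonzero. Put $e$ in $\mathcal S^{(l)}$ if coordinate $l$ equals one.
> 2. Set $\widehat R_l=(M-\widehat M)\circ(\mathbf 1_{\mathcal S_0}+\mathbf 1_{\mathcal S^{(l)}}/\pi')$ and $\nu=B^2d/\pi'$. Compute
> $$T=\operatorname{tr}\big(\widehat R_1\widehat R_2^\top\cdots\widehat R_{2m-1}\widehat R_{2m}^\top\big),\qquad\Gamma=\max\{2T,\ (16m\nu/\eta)^m\}.$$
> 3. Return $\widehat M_{ij}\pm D_1/(d\sqrt\eta)$, where
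> $$D_1=4\lambda\sqrt{\hat r}+B\sqrt{sd}+9(2/\lambda)^{m-1}\sqrt\Gamma .$$

The second construction uses a debiasing step, as in Chen et al. (2019) and Xia and Yuan (2021), and bounds its remainder from the data.

> **Algorithm 2: debiased intervals.** Run the common steps with $\eta<\alpha/6$. Return $\mathbb R$ everywhere if $\hat r=0$.
>
> 1. Write $\widehat M=U\Sigma V^\top$ in compact form, and let $\kappa$ be the largest squared row norm of $U$ and $V$. Define
> $$\mathcal P(A)=A-(\mathrm{Id}-UU^\top)A(\mathrm{Id}-VV^\top),\qquad c^{ij}=\mathcal P(e_ie_j^\top).$$
> 2. Set $\widehat R=(M-\widehat M)\circ(\mathbf 1_{\mathcal S_0}+\mathbf 1_{\mathcal S_1}/\pi)$ and $\rho=\|\widehat R\|+B/\sqrt{\pi\eta}$. Return $\mathbb R$ everywhere unless $s\kappa\le1/4$ and $2\rho\le\lambda\le\sigma_{\hat r}(\widehat M)/3$.
> 3. Set $z=z_{1-(\alpha-6\eta)/2}$, $b=2\kappa B/\pi$, $\varepsilon=\sqrt{s\kappa}+\rho/\lambda$, and
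> $$\hat v_{ij}=\frac{1-\pi}{\pi^2}\sum_{e\in\mathcal S_1}(c_e^{ij})^2(M_e-\widehat M_e)^2,\qquad D_2=21\sqrt{\hat r}\,\lambda\varepsilon^2+2\varepsilon B\sqrt{sd}.$$
> 4. Return
> $$(\widehat M+\mathcal P\widehat R)_{ij}\pm\Big(z\sqrt{\hat v_{ij}}+\frac{(z+1)b}\eta+\frac{D_2}{d\sqrt\eta}\Big).$$

### 4.1 Hidden entries and their effect on the signal

Two facts overcome the Bahadur–Savage obstacle. Few missing residuals exceed the largest observed one. Moreover, however large they are, they have a limited effect on the signal outside their own rows and columns.

Order the locations outside $\mathcal S_{\rm tr}$ by decreasing absolute residual, with the same rule for ties. Let $\mathcal H$ contain those before $e_*$, and $\mathcal U$ those after it. If $\mathcal S_{\rm cal}$ is empty, set $\mathcal H=\mathcal S_{\rm tr}^c$ and $\mathcal U=\varnothing$. Define $O$ and $R$ by
$$M=\widehat M+O+R,\qquad O=(M-\widehat M)\circ\mathbf 1_{\mathcal H}.\tag{4}$$
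Let $\mathcal F$ be the $\sigma$-field generated by $\mathcal S_{\rm tr}$, $\widehat M$ and $\mathcal H$.

**Lemma 4.1.** *For $x\ge0$, $\mathbb P(|\mathcal H|>x)\le e^{-\pi x}$. The quantities $B,O,R$ are $\mathcal F$-measurable, and $\|R\|_\infty\le B$. Given $\mathcal F$, the set $\mathcal S_1$ contains each location of $\mathcal U$ independently with probability $\pi$.*

**Lemma 4.2.** *Let $M=X+O+R$, where $X$ has rank $r$ and $O$ is supported on $I\times J$. Suppose that $\|R_{I,\cdot}\|_F\le\omega$ and $\|R_{\cdot,J}\|_F\le\omega$. Write $\|A\|_\circ=\|A_{I^c,J^c}\|_F$.*

*(a) It holds that $\|\Theta_\lambda(M)-X\|_\circ\le4\lambda\sqrt r+\omega+9\|\Theta_{\lambda/2}(R)\|_F$.*

*(b) Let $r\ge1$, and define $\kappa$ and $\mathcal P$ from $X$ as in Algorithm 2. Suppose that $|I|,|J|\le s$, $s\kappa\le1/4$, $\|R\|\le\rho\le\lambda/2$ and $\sigma_r(X)\ge3\lambda$. Then, with $\varepsilon=\sqrt{s\kappa}+\rho/\lambda$,*
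$$\|\Theta_\lambda(M)-X-\mathcal PR\|_\circ\le21\sqrt r\,\lambda\varepsilon^2+2\varepsilon\omega .$$

Neither bound depends on the size of the entries of $O$, and neither needs a spectral gap of $M$ at $\lambda$.

### 4.2 Theoretical guarantee

**Theorem 4.3.** *Algorithms 1 and 2 satisfy (1) for all $d$, $p$, $\lambda$ and $\alpha\in(0,1)$, and for every base estimator.*

### 4.3 Examples of optimal length

#### 4.3.1 Bounded noise and small thresholds

Define
$$\mathcal M_r=\big\{M^*+E:\ \operatorname{rank}M^*\le r,\ \|M^*\|_\infty\le1,\ \|E\|_\infty\le1,\ \|E\|\le K\sqrt d\big\},$$
$$\mathcal L=\inf_{\text{valid methods}}\ \sup_{M\in\mathcal M_r}\mathbb E[\mathtt{AvgLength}].$$
Length is evaluated on $\mathcal M_r$, while coverage is still required for all matrices.

**Theorem 4.4.** *Fix $\alpha\in(0,1/2)$ and $r\ge0$, and let $pd\ge\log d$.*

*(a) Fix $m\ge1$. Suppose that $d$ is large, $d^{-1/m}\le p<d^{-1/(m+1)}$, and $4K\sqrt d\le\lambda\le c\sqrt{d/p}$ for a small $c=c(\alpha,r)$. Then, with constants depending only on $\alpha,r,m$,*
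$$\mathcal L\asymp\Big(\frac{\sqrt d}\lambda\Big)^{m-1}\min\Big\{1,\ \frac1{\lambda p^{(m+1)/2}}\Big\}.$$

*(b) Let $\lambda=C\sqrt d$ with $C>4K$ fixed, and let $d\to\infty$. Then $\mathcal L\to0$ if and only if $p=d^{-o(1)}$.*

On this class, consistent estimation needs only $pd\to\infty$. Part (b) shows that shrinking distribution-free intervals need $d^{2-o(1)}$ observations.

#### 4.3.2 Gaussian noise and large thresholds

**Theorem 4.5.** *Fix $\alpha$ and $r\ge1$, and let $d\to\infty$. Let $M=M^*+E$ with i.i.d. $\mathcal N(0,1)$ noise. Suppose that $M^*$ has rank $r$, bounded condition number, and $\max_i\|U_i^*\|^2,\max_j\|V_j^*\|^2=O(1/d)$. Suppose also that*
$$\frac{\log^6d}d\le p\le\frac12,\qquad\sqrt{d/p}\,\log^3d\le\lambda\le\min\{d,\ \sigma_r(M^*)/4\}.$$
*Run Algorithm 2 with $q=\eta=1/\log d$ and a base estimator of rank at most $r$ such that*
$$\|\widehat M-M^*\|_\infty=O_{\mathbb P}\big((pd)^{-1/2}\log d\big).\tag{5}$$
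*Then $\mathtt{AvgLength}\le(1+o_{\mathbb P}(1))\,\ell^*(M^*)$.*

Such a base estimator exists. Under these assumptions, Theorem 1 of Chen et al. (2020), applied at sampling rate $qp$, gives entrywise error $O_{\mathbb P}(\sqrt{\log d/(qpd)})$ for the rank-$r$ truncation of suitably tuned nuclear-norm-penalized least squares.

Together with (3), this locates the threshold above which distribution-free validity costs nothing asymptotically. It is $\lambda=\sqrt{d/p}$, up to a factor $\log^3d$.

## 5 Discussion

The guarantee of `cmc` can be moved from the entries to the signal without adding any assumption on the matrix. The price depends on the threshold. Above the sampling noise level $\sqrt{d/p}$, model-based precision is attainable. Below it, undetectable factors determine the length.

Carpentier et al. (2018, Theorem 5.2) show that $k\le d^{1/3}$ factors cannot be detected if their mean squared entry is $o(\sqrt k/(pd))$. This corresponds to the constraint $k\lesssim(tp)^{-2}$ in the case $m=1$ of Theorem 3.1. Our construction allows $k$ proportional to $d$, which is needed for a constant lower bound, and it gives all the higher orders. It combines moment matching (Lepski et al., 1999; Cai and Low, 2011) with the complex product used in central limit theorems by Salem and Zygmund (1947) and McLeish (1974). The product keeps the entries bounded while remaining affine in each factor.

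Several questions remain. For $m\ge2$ our least favorable noise is dependent, and we do not know whether the same rates hold at i.i.d. noise. The base estimator used for Theorem 4.4 is not known to be computable in polynomial time. Finally, known unequal sampling probabilities can be handled by thinning to their minimum, but the optimal length with unequal or estimated probabilities is open.

## A Proofs

Besides the inequalities of Weyl and Wedin, we use four standard facts.

- **(F1)** If a $d\times d$ matrix $\Xi$ has independent centered entries with variance at most $\sigma^2$ and magnitude at most $b$, then $(\mathbb E\|\Xi\|^j)^{1/j}\le C_j(\sigma\sqrt d+b\sqrt{\log d})$ for $d\ge2$ (Bandeira and van Handel, 2016, Corollary 3.12 and Remark 3.13).
- **(F2)** A matrix with at most $d$ rows and columns, whose rows are independent, centered and of sub-Gaussian norm at most $L$, has spectral norm at most $CL\sqrt d$ with probability at least $1-2e^{-d}$. This is the net argument of Vershynin (2018, Section 4.4).
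- **(F3)** Let $u$ be uniform on $\{\pm1\}^n$, and let $u^{(l)}$ be $u$ with coordinate $l$ flipped. If $\sum_l(F(u)-F(u^{(l)}))^2\le v$ for all $u$, then $F-\mathbb EF$ has sub-Gaussian norm at most $C\sqrt v$ (Boucheron et al., 2013, Theorem 5.3).
- **(F4)** A sum of independent centered variables $\xi_e$ with total variance $v>0$ is within Wasserstein-1 distance $\sum_e\mathbb E|\xi_e|^3/v$ of $\mathcal N(0,v)$ (Goldstein, 2010).

### A.1 Proof of Lemma 4.1

Given $\mathcal S_{\rm tr}$ and $\widehat M$, the order of the remaining locations is fixed, and they belong to $\mathcal S_{\rm cal}$ independently with probability $\pi$. The event $|\mathcal H|>x$ requires the first $\lfloor x\rfloor+1$ indicators to vanish, so it has probability at most $e^{-\pi x}$.

The event $|\mathcal H|=j$ involves only the first $j+1$ indicators. Conditioning on it leaves the law of the later ones unchanged. Finally, every residual in $\mathcal U$ is at most the residual at $e_*$ in absolute value. Hence $B$ is the maximum over $\mathcal S_0$, which is $\mathcal F$-measurable, and $\|R\|_\infty\le B$. ∎

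### A.2 Proof of Lemma 4.2

Assume first that $\|R\|\le\rho\le\lambda/2$. Let $P_1$ be the coordinate projection onto $I$, and set $\bar P=\mathrm{Id}-P_1$. Let $P_2$ project onto the range of $\bar PX$, and set $P_3=\bar P-P_2$. Define $Q_1,\bar Q,Q_2,Q_3$ in the same way from $J$ and $X^\top$. Then $P_2$ and $Q_2$ have rank at most $r$, and
$$\bar PO=0,\qquad O\bar Q=0,\qquad P_3M=P_3R,\qquad MQ_3=RQ_3 .$$
Write $\Theta=\Theta_\lambda(M)=\Pi M=M\Pi'$, where $\Pi$ and $\Pi'$ project onto the singular subspaces above $\lambda$. Let $N=M-\Theta$, so that $\|N\|\le\lambda$.

Set $x=\|P_3\Theta\|_F$ and $y=\|\Theta Q_3\|_F$. Since $\Pi'=\Theta^+\Theta$ and the pseudoinverse has $\|\Theta^+\|\le1/\lambda$, we have $\|Q_3\Pi'\|_F\le y/\lambda$. Therefore
$$x=\|P_3R(Q_1+Q_2+Q_3)\Pi'\|_F\le\omega+\rho\sqrt r+y/2 .$$
The same holds with $x$ and $y$ exchanged, so $x,y\le2(\omega+\rho\sqrt r)$. It follows that
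$$\|P_3\Theta Q_3\|_F=\|P_3R\Pi'Q_3\|_F\le\frac{2\rho}\lambda(\omega+\rho\sqrt r).\tag{6}$$

**Part (a).** Under the temporary assumption on $R$,
$$\bar P(\Theta-X)\bar Q=P_2(R-N)\bar Q+P_3(R-N)Q_2+P_3\Theta Q_3 .$$
The first two terms have rank at most $r$ and spectral norm at most $3\lambda/2$. With (6), this gives $\|\Theta-X\|_\circ\le4\lambda\sqrt r+\omega$.

For general $R$, let $R_1=\Theta_{\lambda/2}(R)$. The matrix $R-R_1$ has norm at most $\lambda/2$. It is obtained from $R$ by a projection on either side, so its rows and columns are no longer than those of $R$. Apply the preceding bound with $X+R_1$ and $R-R_1$. Since $\lambda\sqrt{\operatorname{rank}R_1}\le2\|R_1\|_F$, the triangle inequality gives (a).

**Part (b).** Write $X=U\Sigma V^\top$ and $\gamma=\sqrt{s\kappa}\le1/2$. Then $\|P_1U\|\le\gamma$, so all singular values of $\bar PU$ are at least $\sqrt3/2$. Consequently, for every matrix $A$,
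$$\|P_2A\|\le\tfrac2{\sqrt3}\|U^\top\bar PA\|,\quad\text{and likewise}\quad\|Q_2A\|\le\tfrac2{\sqrt3}\|V^\top\bar QA\|.\tag{7}$$
Let $\theta=\|P_2(\mathrm{Id}-\Pi)\|$ and $\theta'=\|Q_2(\mathrm{Id}-\Pi')\|$. We have $\|P_2N\|\le\theta\lambda$ and
$$P_2N=\bar PU\Sigma V^\top(\mathrm{Id}-\Pi')+P_2R(\mathrm{Id}-\Pi').$$
Thus $\frac{3\sqrt3}2\lambda\|V^\top(\mathrm{Id}-\Pi')\|\le\theta\lambda+\rho$. By (7),
$$\theta'\le\tfrac2{\sqrt3}\gamma+\tfrac49(\theta+\rho/\lambda)\le\tfrac2{\sqrt3}\varepsilon+\tfrac49\theta .$$
The symmetric inequality also holds, so $\theta,\theta'\le3\varepsilon$.

Since $P_2NQ_3=P_2(\mathrm{Id}-\Pi)RQ_3$ and $\rho\le\lambda\varepsilon$, we get $\|P_2NQ_3\|_F\le3\sqrt r\lambda\varepsilon^2$. The same bound holds for $P_3NQ_2$. Also $\|P_2NQ_2\|_F\le\sqrt r\,\theta\lambda\theta'\le9\sqrt r\lambda\varepsilon^2$, and $P_3NQ_3=P_3RQ_3-P_3\Theta Q_3$. Adding these bounds and (6),
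$$\|\bar PN\bar Q-P_3RQ_3\|_F\le17\sqrt r\lambda\varepsilon^2+2\varepsilon\omega .$$

Next, $\bar P(\mathrm{Id}-UU^\top)-P_3=P_2(\mathrm{Id}-UU^\top)$. This matrix has rank at most $r$, and by (7) its norm is at most $\frac2{\sqrt3}\|U^\top P_1\|\le2\gamma$. The same holds on the right, so
$$\|\bar P(R-\mathcal PR)\bar Q-P_3RQ_3\|_F\le4\sqrt r\gamma\rho\le4\sqrt r\lambda\varepsilon^2 .$$
The claim follows because $\bar P(\Theta-X-\mathcal PR)\bar Q=\bar P(R-\mathcal PR-N)\bar Q$. ∎

### A.3 Proof of Proposition 2.1

Let $M_w=M+w\sum_{l\le r}e_le_l^\top$. For $w>4\|M\|$, its unique best rank-$r$ approximation is $\Theta_{w/2}(M_w)$. By (6) with $X=0$ and $R=M$, the entries of this matrix with $i,j>r$ tend to zero as $w\to\infty$.

With probability at least $1-rp$, none of the modified entries is observed, and the method has the same output on $M$ and on every $M_w$. So the intervals computed from $M$ contain $\Theta_{w/2}(M_w)_{ij}$, with $i,j>r$, at an expected fraction at least $1-\alpha-rp-2r/d$ of all locations. Let $w\to\infty$, and use the reverse Fatou lemma and closedness of the intervals. ∎

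### A.4 Proof of Theorem 3.1

Let $\zeta=(1-2\alpha)/9$, and take $k_0\ge\max\{r,4/\zeta^2\}$. For a large constant $\Lambda=\Lambda(\alpha)$, chosen in Step 5, set
$$A=\Lambda t,\qquad n=\lfloor d/2\rfloor,\qquad\vartheta=2k/n,\qquad x=kA/d .$$
By (2), taking $c_m$ small ensures that $Ap\le1/2$ and $\vartheta(mA)^m\le1/(m+1)$. It also makes $d$ as large, and $x\le1/2$ as small, as we need in terms of $\alpha$.

**Step 1: two laws for the strength of a factor.** For $m=1$, let $\mu_0=\delta_0$ and $\mu_1=(1-\vartheta)\delta_0+\vartheta\delta_A$.

For $m\ge2$, let $\mu_0$ be uniform on $\{0,1/m,\dots,1\}$, and let $L_0,\dots,L_m$ be the Lagrange polynomials of these nodes. Set
$$\mu_1=\mu_0+\vartheta\Big(\delta_A-\sum_{i=0}^mL_i(A)\,\delta_{i/m}\Big).$$
Since $|L_i(A)|\le(mA)^m$, this is a probability measure. It has the same moments as $\mu_0$ up to order $m$.

In both cases, $\Delta_j=\int a^j\,d(\mu_1-\mu_0)(a)$ satisfies
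$$\Delta_j=0\quad(j=0\text{ or }2\le j\le m),\qquad|\Delta_j|\le C_m\vartheta A^j\quad(j>m).\tag{8}$$

**Step 2: two laws for the noise.** Under $\mathbb P_0$, draw $a_1,\dots,a_n$ i.i.d. from $\mu_0$. Under $\mathbb P_1$, draw them successively from $\mu_1$ until $k$ of them equal $A$, and draw the rest from $\mu_0$. Call an index *strong* if $a_l=A$. By Chebyshev's inequality, under $\mathbb P_1$ there are exactly $k$ strong indices with probability at least $1-2/k$.

Let $u_{il},v_{jl}$ be independent uniform signs, and let $\iota=\sqrt{-1}$. Define
$$\Psi_{ij}=\prod_{l=1}^n\Big(1+\iota\sqrt{a_l/d}\;u_{il}v_{jl}\Big),\qquad W_{ij}=\tfrac14\operatorname{Im}\Psi_{ij}.$$
Since $\sum_la_l\le n+kA\le d$, every subproduct has modulus at most $e^{1/2}<2$. In particular, $|W_{ij}|\le1/2$.

Given $W$, draw independent signs $\xi_{ij}$ with means $W_{ij}$, and set $E_{ij}=|g_{ij}|\xi_{ij}$. Here the $g_{ij}$ are independent standard normals, or $g_{ij}\equiv1$ for the version with $\pm1$ entries. Let $h=\mathbb E|g_{ij}|\in[3/4,1]$.

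Flipping all the signs $u_{i\cdot}$ negates row $i$ of $W$, so $E$ has the stated marginals. The matrix in the theorem is $E$ under $\mathbb P_0$. If $m=1$, then $W=0$ under $\mathbb P_0$, and the entries are i.i.d.

**Step 3: the observed data have nearly the same law.** Let $\mathbb P^{(l)}$ follow the rule of $\mathbb P_1$ for the first $l$ strengths and use $\mu_0$ for the rest. Then $\mathbb P^{(0)}=\mathbb P_0$ and $\mathbb P^{(n)}=\mathbb P_1$.

To compare $\mathbb P^{(l-1)}$ with $\mathbb P^{(l)}$, condition on all strengths and signs with index other than $l$. They have the same joint law under both. If $k$ earlier indices are strong, the conditional laws agree. Otherwise they differ only in whether $a=a_l$ is drawn from $\mu_0$ or $\mu_1$. In that case
$$W_{ij}=w_{ij}+\sqrt{a/d}\;u_{il}v_{jl}\,w'_{ij},$$
where $w$ and $w'$ are fixed and have entries bounded by $1/2$.

Let $Z_e=\mathbf 1\{e\in\mathcal S\}$. Take as reference the law of $(Z_e,Z_e\xi_e)_e$ when $W=w$. Under this law, the variables
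$$\chi_e=\frac{Z_ew'_e\xi_e}{1+w_e\xi_e}$$
are independent and centered, with variance $p(w'_e)^2/(1-w_e^2)\le p$. Given $a$, the likelihood ratio with respect to the reference is
$$\mathbb E_{u,v}\prod_{i,j}\Big(1+\sqrt{a/d}\;u_{il}v_{jl}\chi_{ij}\Big)=\sum_{j\ge0}(a/d)^j\sum_{G\in\mathcal G_j}\prod_{e\in G}\chi_e .$$
Here $\mathcal G_j$ consists of the sets of $2j$ locations that meet every row and every column an even number of times.

We have $\mathcal G_1=\varnothing$. For independent uniform sign vectors $u,v\in\{\pm1\}^d$,
$$(2j)!\,|\mathcal G_j|\le\mathbb E\Big(\sum_{i,i'}u_iv_{i'}\Big)^{2j}\le\big((2j-1)!!\,d^j\big)^2\le(2j)!\,d^{2j}.$$
The products $\prod_{e\in G}\chi_e$ are orthogonal. By (8), the squared $L^2$ distance between the two mixed likelihood ratios is therefore at most
$$\sum_{j>m}\Delta_j^2p^{2j}\le2C_m^2\vartheta^2(Ap)^{2(m+1)}.$$
Total variation is at most half the $L^2$ distance. Summing over $l$, the laws of $(Z_e,Z_e\xi_e)_e$ under $\mathbb P_0$ and $\mathbb P_1$ are within total variation $2C_mk(Ap)^{m+1}$. This is at most $\zeta$ when $c_m$ is small. The same bound holds for the observed part of $M^*+E$, and hence for the intervals.

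**Step 4: the spectrum of the noise.** Define $W^{\rm str}$ like $W$, using only the strong indices. Thus $W^{\rm str}=0$ under $\mathbb P_0$. We claim that, for an absolute constant $K$ and under either law,
$$\|E-hW^{\rm str}\|\le K\sqrt d\quad\text{with probability at least }1-6e^{-d}.\tag{9}$$
By (F2), applied given $W$, we have $\|E-hW\|\le C\sqrt d$ with probability at least $1-2e^{-d}$. The same bound holds for the matrix $V=(v_{jl})$.

Condition on the strengths, on $V$, and on the signs $u_{il}$ with $l$ strong. The rows of $W$ are then independent, with means given by $W^{\rm str}$. Fix a row $i$ and a unit vector $y$, and let $F=\sum_jy_jW_{ij}$. For an index $l$ that is not strong, put $\delta=\sqrt{a_l/d}\le d^{-1/2}$. Flipping $u_{il}$ multiplies $\Psi_{ij}$ by
$$1-\frac{2\iota\delta u_{il}v_{jl}+2\delta^2}{1+\delta^2}.$$
It therefore changes $F$ by at most
$$\frac\delta2\Big|\sum_jy_j\Psi_{ij}v_{jl}\Big|+\frac{\delta^2}2\sum_j|y_j\Psi_{ij}|.$$
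The squares of these changes sum over $l$ to at most $2\|V\|^2/d+1$. When $\|V\|\le C\sqrt d$, (F3) shows that the rows of $W-W^{\rm str}$ have bounded sub-Gaussian norm. A further use of (F2) proves (9).

**Step 5: the signals differ.** Let $W^+$ be the linear part of $hW^{\rm str}$:
$$W^+_{ij}=\frac h4\sqrt{A/d}\sum_{l\text{ strong}}u_{il}v_{jl}.$$
It has rank at most $k$. By orthogonality, the remainder $R'=hW^{\rm str}-W^+$ satisfies $\mathbb E(R'_{ij})^2\le\sum_{b\ge3}x^b/b!\le x^3$. So $\|R'\|_F\le dx^{3/2}/\sqrt\zeta$ with probability at least $1-\zeta$. Under $\mathbb P_0$, both $W^+$ and $R'$ vanish.

Let $R=E-W^+$. On the event (9), $\|R-R'\|\le\lambda/4$. By Weyl's inequality, $\sigma_l(R)>\lambda/2$ implies $\sigma_l(R)\le2\sigma_l(R')$. Hence $\|\Theta_{\lambda/2}(R)\|_F\le2\|R'\|_F$.

Apply Lemma 4.2(a) with $X=M^*+W^+$ and $I=J=\varnothing$. Since $r\le k$ and $\lambda\sqrt k=d\sqrt{x/\Lambda}$, on the two events above,
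$$\|\Theta_\lambda(M^*+E)-M^*-W^+\|_F\le d\sqrt x\Big(4\sqrt{2/\Lambda}+18x/\sqrt\zeta\Big).$$
Set $\ell=\zeta\sqrt x/32$. Choose $\Lambda$ large, and then $c_m$ small, so that the right side is at most $\sqrt\zeta\,\ell d$. The matrix on the left then exceeds $\ell$ in absolute value at no more than a $\zeta$ fraction of the locations.

A sum of $k$ uniform signs lies on a lattice of spacing two, and its atoms have mass at most $k^{-1/2}$. Given that there are $k$ strong indices, it follows that
$$\mathbb P(|W^+_{ij}|\le3\ell)\le(\zeta\sqrt k/2+1)/\sqrt k\le\zeta .$$

**Step 6: conclusion.** Draw $(i,j)$ uniformly, and note that $2/k+6e^{-d}\le\zeta$. By validity and Step 5:

- Under $\mathbb P_1$, the interval $\widehat C(i,j)$ contains a point farther than $2\ell$ from $M^*_{ij}$ with probability at least $1-\alpha-4\zeta$. By Step 3, this has probability at least $1-\alpha-5\zeta$ under $\mathbb P_0$.
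- Under $\mathbb P_0$, with probability at least $1-\alpha-2\zeta$, we have $\|E\|\le K\sqrt d$ and the interval contains a point within $\ell$ of $M^*_{ij}$.

Both occur under $\mathbb P_0$ with probability at least $1-2\alpha-7\zeta=2\zeta$. So, with probability at least $\zeta$, we have $\|E\|\le K\sqrt d$ and at least a $\zeta$ fraction of the intervals have length at least $\ell$. Since $\sqrt x\ge\lambda\sqrt k/d$, the theorem holds with $c_0=\zeta^2/32$. ∎

### A.5 Proof of Theorem 3.2

Let $\mathcal P_0$ project onto the matrices of the form $(a_i+b_j)$. Draw a centered Gaussian matrix $G=(a_i+b_j)$ with covariance $d\mathcal P_0$, independent of the noise $E$, and let $Y=G+E$. For $w>0$, define
$$M'=w\mathbf 1\mathbf 1^\top+Y,\qquad M^*_{ij}=\frac{(w+a_i)(w+b_j)}w=w+G_{ij}+\frac{a_ib_j}w .$$
Fix $d$ and let $w\to\infty$. Given $(a,b)$, the laws of $M'$ and $M^*+E$ are Gaussian and their means differ by $O(1/w)$. So their unconditional total variation distance tends to zero.

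By first-order perturbation of a simple singular value, the best rank-one approximation of $M'$ is $w\mathbf 1\mathbf 1^\top+\mathcal P_0Y+O(1/w)$. Also $\|Y-\mathcal P_0Y\|\le\|E\|<\lambda$ with probability tending to one as $d\to\infty$. We can therefore choose $w=w_d$ so that the total variation distance is $o(1)$ and, with probability $1-o(1)$, $M^*$ has the stated properties and
$$\|\Theta_\lambda(M')-w\mathbf 1\mathbf 1^\top-\mathcal P_0Y\|_\infty\le1/d .\tag{10}$$

Run the method on $M'$. Fix $(i,j)$ and let $c=\mathcal P_0(e_ie_j^\top)$, so that $\|c\|_\infty=\|c\|_F^2=2/d-1/d^2$. Given the data, $\langle c,Y\rangle$ is Gaussian with variance
$$v_{ij}=\min_{\operatorname{supp}g\subseteq\mathcal S}\big\{d\|c-\mathcal P_0g\|_F^2+\|c-g\|_F^2\big\}.$$
Put $f=\|c\circ\mathbf 1_{\mathcal S}\|_F^2/\|c\|_F^2$. It has mean $p$ and variance at most $2p/d$, so $f=p(1+o_{\mathbb P}(1))$. With $\beta=\langle g,c\rangle/\|c\|_F^2$, the Cauchy–Schwarz inequality gives
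$$\frac{v_{ij}}{\|c\|_F^2}\ge\min_\beta\Big\{(d+1)(1-\beta)^2+\beta^2\,\frac{1-f}f\Big\}=\Big(\frac1{d+1}+\frac f{1-f}\Big)^{-1}.$$
Thus $v_{ij}\ge(1-o_{\mathbb P}(1))v$, where $v=2(1-p)/(pd)$. The law of the error term does not depend on $(i,j)$.

An interval of length $\ell$ contains a Gaussian of variance $v_{ij}$ with probability at most $2\Phi(\ell/(2\sqrt{v_{ij}}))-1$. Validity, (10) and concavity of $\Phi$ on $[0,\infty]$ now give
$$1-\alpha\le\mathbb E\Big[2\Phi\Big(\frac{\mathtt{AvgLength}}{2\sqrt v}\Big)-1\Big]+o(1).$$
Hence the probability that $\mathtt{AvgLength}>(1-\epsilon/2)\,2z_{1-\alpha/2}\sqrt v$ stays bounded away from zero. This transfers to $M^*+E$ by total variation, and then to some realization of $M^*$ with the stated properties. For that realization, $\ell^*(M^*)=(1+o(1))\,2z_{1-\alpha/2}\sqrt v$. ∎

### A.6 Proof of Theorem 4.3

We may assume $2s/d\le\eta$. Use the decomposition (4), and let $I$ and $J$ be the rows and columns that meet $\mathcal H$. By Lemma 4.1, $|\mathcal H|\le s$ with probability at least $1-\eta$. On this event, these rows and columns contain at most an $\eta$ fraction of the locations, and we may take $\omega=B\sqrt{sd}$ in Lemma 4.2.

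**Algorithm 1.** Condition on $\mathcal F$. The sets $\mathcal S^{(l)}$ are independent $\mathrm{Bern}(\pi')$ subsets of $\mathcal U$. Hence $\widehat R_l=R+\Xi_l$, where all entries of all the $\Xi_l$ are independent and centered, with variance at most $B^2/\pi'$. Let $y=(\sum_i\sigma_i(R)^{2m})^{1/(2m)}$. We claim that
$$\mathbb E[T\mid\mathcal F]=y^{2m},\qquad\mathbb E[T^2\mid\mathcal F]\le(y^2+\nu)^{2m}.\tag{11}$$
Expand $T$ according to the positions that carry a factor $\Xi_l$. The resulting terms are orthogonal, and the term with no such factor is $y^{2m}$.

A term with $j\ge1$ such factors has the form $\operatorname{tr}(\Xi'_1G_1\cdots\Xi'_jG_j)$. Here the $\Xi'_i$ are distinct matrices $\Xi_l$ or their transposes. Each $G_i$ is a product of $n_i\ge0$ copies of $R$ or $R^\top$, and $\sum_in_i=2m-j$. Since $\|G_i\|_F^2\le d\,y^{2n_i}$, the second moment of this term is at most
$$(B^2/\pi')^j\prod_i\|G_i\|_F^2\le\nu^jy^{2(2m-j)}.$$
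Summing over the terms proves (11).

If $y^2\le16m\nu/\eta$, then $y^{2m}\le\Gamma$ by definition. Otherwise $\operatorname{Var}(T\mid\mathcal F)\le(e^{\eta/8}-1)y^{4m}\le\eta y^{4m}/4$, and Chebyshev's inequality gives $y^{2m}\le2T\le\Gamma$ with probability at least $1-\eta$.

Since $\|\Theta_{\lambda/2}(R)\|_F\le(2/\lambda)^{m-1}y^m$, Lemma 4.2(a) gives $\|\Theta_\lambda(M)-\widehat M\|_\circ\le D_1$ with probability at least $1-2\eta$. In that case at most $\eta d^2$ locations of $I^c\times J^c$ are missed. The expected miscoverage is at most $4\eta=\alpha$.

**Algorithm 2.** Condition on $\mathcal F$. Let $u,v$ be top singular vectors of $R$. Then $u^\top\widehat Rv$ has mean $\|R\|$ and variance at most $B^2/\pi$. So $\|R\|\le\rho$ with probability at least $1-\eta$.

Draw $(i,j)$ uniformly. By Lemma 4.2(b), the event that the checks pass and
$$\big|(\Theta_\lambda(M)-\widehat M-\mathcal PR)_{ij}\big|>D_2/(d\sqrt\eta)$$
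has unconditional probability at most $4\eta$. The four contributions are $|\mathcal H|>s$, $\|R\|>\rho$, $(i,j)\notin I^c\times J^c$, and Markov's inequality over the locations.

It remains to control $(\mathcal P(\widehat R-R))_{ij}$. We have $\|c^{ij}\|_F^2\le\|U_i\|^2+\|V_j\|^2\le2\kappa$ and $c^{ij}_{i'j'}=\langle c^{ij},c^{i'j'}\rangle$, so $\|c^{ij}\|_\infty\le2\kappa$. Given $\mathcal F$, the quantity of interest is thus a sum of independent centered variables bounded by $b$, with total variance
$$v_{ij}=\frac{1-\pi}\pi\sum_{e\in\mathcal U}(c_e^{ij})^2R_e^2 .$$
By (F4), it can be coupled with an $\mathcal N(0,v_{ij})$ variable at expected distance at most $b$. Its absolute value therefore exceeds $z\sqrt{v_{ij}}+b/\eta$ with probability at most $(\alpha-6\eta)+\eta$.

Finally, $\hat v_{ij}$ has conditional mean $v_{ij}$ and variance at most $b^2v_{ij}$. With probability at least $1-\eta$, we have $\hat v_{ij}\ge v_{ij}-b\sqrt{v_{ij}/\eta}$, which implies $\sqrt{v_{ij}}\le\sqrt{\hat v_{ij}}+b/\eta$. The failure probabilities add up to $\alpha$. ∎

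### A.7 Proof of Theorem 4.4

**An upper bound for each order $m$.** Run Algorithm 1 with $q=1/2$. Let $Y=(2/p)\,M\circ\mathbf 1_{\mathcal S_{\rm tr}}$, and let $\widehat M$ minimize $\|X-Y\|$ over matrices $X$ with $\operatorname{rank}X\le r$ and $\|X\|_\infty\le1$. For large $d$, we have $2s/d\le\eta$.

For $M\in\mathcal M_r$, all residuals are at most $3$ in absolute value. Since $\pi'\ge\pi/(2m)\ge p/(4m)$, this gives $\nu\le36md/p$. Also $\|\widehat M-M^*\|\le2\|Y-M\|+2K\sqrt d$. From $R=E+(M^*-\widehat M)-O$, the Schatten norm $y$ in (11) satisfies
$$y\le Kd^{\frac12+\frac1{2m}}+y',\qquad y'=\sqrt{2r}\,\|\widehat M-M^*\|+3\sqrt{|\mathcal H|}.$$
By (F1) and Lemma 4.1, $\mathbb E(y')^m\le C_m(d/p)^{m/2}$. Here and below, $C_m$ may also depend on $\alpha$ and $r$.

By (11), $\mathbb E[|T|^{1/2}\mid\mathcal F]\le(y+\sqrt\nu)^m$. Hence
$$\mathbb E\sqrt\Gamma\le(2K)^md^{(m+1)/2}+C_m(d/p)^{m/2}.$$
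Substituting into $D_1$ gives
$$\mathcal L\le C_\alpha\Big(\frac{4K}{\sqrt t}\Big)^{m-1}+C_m\Big\{\frac{t^{-(m-1)/2}}{\sqrt{dp^m}}+\frac\lambda d+\frac1{\sqrt{pd}}\Big\},\tag{12}$$
where $C_\alpha$ does not depend on $m$.

**Part (a).** Since $t\le1/p$, the first term in braces is the largest of the three. We have $dp^{m+1}<1\le dp^m$. Applying (12) at orders $m$ and $m+1$ therefore gives
$$\mathcal L\lesssim\min\big\{t^{-(m-1)/2},\ t^{-m/2}(dp^{m+1})^{-1/2}\big\},$$
which is the stated rate.

For the lower bound, let $k^*$ be the right side of (2). Then $\lambda\sqrt{k^*}/d$ is $\sqrt{c_m}$ times the same rate. If $k^*\ge k_0$, apply Theorem 3.1 with $M^*=0$, $\pm1$ noise and $k=\lfloor k^*\rfloor$. If $k^*<k_0$, apply it with order $1$ and $k=k_0$, which satisfies (2) because $tp\le c^2$ and $pd\ge1$. In either case, the event in that theorem implies $M\in\mathcal M_r$, and so $\mathcal L\gtrsim\lambda\sqrt{k^*}/d$.

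**Part (b).** If $p=d^{-o(1)}$, the braces in (12) tend to zero for each fixed $m$. Thus $\limsup\mathcal L\le C_\alpha(4K/C)^{m-1}$ for every $m$, and $\mathcal L\to0$.

Otherwise, $p\le d^{-a}$ along a subsequence for some $a>0$. Fix $m>1/a$. For large $d$ in the subsequence, $k=\lfloor c_md/t^m\rfloor$ satisfies (2). Theorem 3.1 then bounds $\mathcal L$ away from zero. ∎

### A.8 Proof of Theorem 4.5

Let $L=\log d$ and $\delta=\|\widehat M-M^*\|_\infty=o_{\mathbb P}(1)$. The quantities $\|U_i^*\|^2+\|V_j^*\|^2$ are $O(1/d)$ and have average $2r/d$, so $\ell^*(M^*)\asymp(pd)^{-1/2}$. We also have
$$\frac{1-\pi}\pi=\frac{1-p}{(1-q)p},\qquad s=O(L/p),\qquad B=O_{\mathbb P}(\sqrt L),\qquad z\to z_{1-\alpha/2}.$$

**The checks pass.** By (5), $\|\widehat M-M^*\|_F\le d\delta=O_{\mathbb P}(L\sqrt{d/p})=o_{\mathbb P}(\lambda)$. So $\sigma_r(\widehat M)=(1+o_{\mathbb P}(1))\sigma_r(M^*)$, and with probability tending to one, $\hat r=r$ and $\sigma_r(\widehat M)\ge3\lambda$. The bound
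$$\|U_i\|\le\frac{\sigma_1(M^*)\|U_i^*\|+\sqrt d\,\delta}{\sigma_r(\widehat M)}$$
and its analogue for $V$ give $\kappa=O_{\mathbb P}(1/d)$.

By Lemma 4.1, applied given $E$,
$$\|R\|\le\|E\|+d\delta+\sqrt{|\mathcal H|}\,(\|E\|_\infty+\delta)=O_{\mathbb P}(L\sqrt{d/p}).$$
By (F1), $\|\widehat R-R\|=O_{\mathbb P}(B\sqrt{d/p})$. Hence $\rho=O_{\mathbb P}(L\sqrt{d/p})$, $s\kappa=O_{\mathbb P}(L/(pd))$ and $\varepsilon=O_{\mathbb P}(L^{-2})$. Since also $2s/d=o(\eta)$, all checks pass with probability tending to one.

**The corrections are negligible.** The bounds on $\lambda$ and $p$ give
$$\lambda\varepsilon^2\le2\lambda s\kappa+2\rho^2/\lambda=O_{\mathbb P}(L^{-1}\sqrt{d/p}),\qquad\varepsilon B\sqrt{sd}=O_{\mathbb P}(L^{-1}\sqrt{d/p}).$$
So $D_2/(d\sqrt\eta)=O_{\mathbb P}((Lpd)^{-1/2})$. Also $b/\eta=O_{\mathbb P}(L^{3/2}/(pd))$. Both are $o_{\mathbb P}(\ell^*(M^*))$.

**The main term.** Let $v^+_{ij}\ge\hat v_{ij}$ be the same sum taken over all of $\mathcal S_{\rm cal}$. Condition only on the training data and $\widehat M$, leaving the rest of $E$ random. Then $v^+_{ij}$ is a sum of independent terms, with
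$$\text{mean}\le\frac{1-\pi}\pi(1+\delta^2)\big(\|U_i\|^2+\|V_j\|^2\big),\qquad\text{variance}\le C(1+\delta)^4(\kappa/\pi)^3 .$$
Using $\sqrt a\le\sqrt{a'}+\sqrt{|a-a'|}$ and Markov's inequality,
$$\frac1{d^2}\sum_{i,j}\sqrt{\hat v_{ij}}\le(1+o_{\mathbb P}(1))\sqrt{\frac{1-p}p}\cdot\frac1{d^2}\sum_{i,j}\sqrt{\|U_i\|^2+\|V_j\|^2}+O_{\mathbb P}\big((pd)^{-3/4}\big).$$
Replacing $U,V$ by $U^*,V^*$ changes the last average by at most
$$d^{-1/2}\big(\|UU^\top-U^*U^{*\top}\|_F+\|VV^\top-V^*V^{*\top}\|_F\big).$$
By Wedin's inequality this is $o_{\mathbb P}(d^{-1/2})$, which completes the proof. ∎
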